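\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Rs}{R_{\mathrm{sign}}}
\newcommand{\Kb}{\bar K}

\title{The Price of Dimension for AdamW\\ under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When gradient noise has only a finite $p$th moment, $p\in(1,2]$, sign-based optimizers reach $\ell_1$ stationarity at the dimension-free rate $T^{-(p-1)/(3p-2)}$. A COLT 2026 open problem asked whether AdamW does too, and a recent counterexample in growing dimension shows that it does not. We determine what AdamW does achieve. For constant hyperparameters with $\beta_1\le\beta_2$, we find the optimally tuned worst-case rate jointly in the dimension $d$, horizon, batch size, curvature, gap and noise level, up to a factor $\log(ed)$ on each side. Over long horizons, AdamW loses the factor $d^{(2-p)/(6p-4)}$ against sign-based methods. As $d$ grows with $T$, the rate goes through two phase transitions. The upper bound is for the unweighted gradient norm and allows $\beta_2$ to be much closer to one than $\beta_1$.
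\end{abstract}

\section{Introduction}

Gradient noise in language-model training is often heavy-tailed, and the optimizer is usually AdamW \citep{kingma,loshchilov}. Its finite-variance theory is well developed \citep{defossez,wang,li}. Under a finite $p$th moment, \citet{yusign} proved that sign-based methods attain the rate $T^{-(p-1)/(3p-2)}$ with no explicit dependence on the dimension, and this exponent is optimal \citep{liuzhou}. \citet{yuopen} asked whether AdamW has the same guarantee. They obtained it for a data-weighted gradient norm when $\beta_1=\beta_2$, and gave a corridor lower bound for a range of hyperparameters.

The closest subsequent work is that of \citet{kimfan}. They recover the sign rate by giving each coordinate its own stabilizer $\eps_i$. For the usual shared $\eps$, they give upper bounds for balanced coordinates and at fixed dimension, and a lower bound $\Omega(T^{-(p-1)/(2p)})$ for arbitrary predictable schedules on an instance with $d\asymp T^{(p-1)/p}$. \citet{jin} find sharp rates for the squared gradient norm when $d$ and $\eps$ are fixed, $\beta_2=1-1/T$, and only the step size is tuned. Other heavy-tailed guarantees include those of \citet{liuadam}, \citet{pang} and \citet{oowada} for Adam, and of \citet{liuadagrad} for AdaGrad with $p>4/3$. To our knowledge, the performance of fully tuned AdamW in a given dimension has not been determined.

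We determine it for constant hyperparameters, in every dimension and for every $p\in(1,2]$. Up to logarithms of $d$, reaching high accuracy takes $d^{(2-p)/(2p-2)}$ times as many samples as the sign-based guarantee requires. This factor equals one at $p=2$ and is superlinear in $d$ for $p<4/3$. Our upper bound also shows that the lower bound of \citet{kimfan} is tight, up to a logarithm, in the dimension of their instance. For $p<2$ and polynomially larger dimensions, the error of constant-parameter AdamW is polynomially larger than their bound.

\section{Setup}

We work in the clean specialization of \citet{yuopen}. Let $f:\R^d\to\R$ be differentiable with $f(x_1)-\inf f\le\Delta$. Let $\bL=(L_i)$ and $\bsigma=(\sigma_i)$ have positive entries, and put $D=\operatorname{diag}(\bL)$. We assume
\begin{equation*}\tag{GC}\label{eq:gc}
\norm{\nabla f(x')-\nabla f(x)}_{D^{-1}}\le\norm{x'-x}_D\qquad\text{for all }x,x'.
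\end{equation*}
Given the past $\F_{t-1}$, the samples $g_t^1,\dots,g_t^B$ are independent and satisfy
\begin{equation*}\tag{HT}\label{eq:ht}
\E[g_t^b\mid\F_{t-1}]=\nabla f(x_t),\qquad
\E\bigl[|g^b_{t,i}-\nabla_if(x_t)|^p\mid\F_{t-1}\bigr]\le\sigma_i^p .
\end{equation*}
Write $g_t$ for their mean. In the core case of zero weight decay, AdamW starts from $m_0=v_0=0$ and computes, coordinatewise,
\begin{equation}\label{eq:adam}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
x_{t+1}=x_t-\eta u_t,
\end{equation}
where $u_t=m_t/w_t$, $w_t=\sqrt{v_t}+\eps$ and $0/0=0$. Its error is $\Err=T^{-1}\sum_{t=1}^T\E\norm{\nabla f(x_t)}_1$.

Fix $p,d,T,B,\Delta$ and the totals $\norm{\bL}_1,\norm{\bsigma}_1$. The quantity we study is
\[
\mathcal M=\sup_{\bL,\bsigma}\ \inf_{\substack{\eta,\eps\ge0\\ 0\le\beta_1\le\beta_2<1}}\ \sup_{f,\,x_1,\,\text{oracle}}\Err ,
\]
where the outer supremum is over vectors with the given totals. The hyperparameters may therefore depend on every $L_i$ and $\sigma_i$. We abbreviate
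\[
\alpha=\frac{p-1}p,\quad \kappa=\frac{2-p}{6p-4},\quad \ell=\log(ed),\quad
L=\norm{\bL}_1,\quad A=\Delta L,\quad s=\norm{\bsigma}_1B^{-\alpha}.
\]
Constants, including those in $\lesssim$ and $\asymp$, depend only on $p$ unless stated otherwise.

\begin{remark}
A constant weight decay $\lambda$ chosen independently of $x_1$ cannot improve the rate below. If $\eta\lambda>0$, then $u_t$ is bounded and $x_t=(1-\eta\lambda)^{t-1}x_1+O(1)$ as $x_1$ tends to infinity along the first axis. All even iterates are then far from $x_1$. A Huber function of the first coordinate, centered at $x_1$ with slope $\sqrt A$, gives $\Err\ge\sqrt A/3$ for $T\ge2$.
\end{remark}

\section{Main Result}

The target in the open problem is the sign-based guarantee
\[
\Rs=A^{\frac{p-1}{3p-2}}\norm{\bsigma}_1^{\frac p{3p-2}}(BT)^{-\frac{p-1}{3p-2}} .
\]
We consider the large-horizon, noise-dominated regime
\begin{equation}\label{eq:regime}
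s^2T^{-2\alpha}\log^{2+1/\alpha}(eT)\le A\le s^2T .
\end{equation}
This condition does not involve $d$ and holds for all large $T$. Apart from the logarithm, it says that $\Rs$ lies between the noiseless rate $\sqrt{A/T}$ and the trivial rate $\sqrt A$.

\begin{theorem}[The rate of tuned AdamW]\label{thm:main}
Let $p\in(1,2]$ and $d,B,T\ge1$, and assume \eqref{eq:regime}. Then $R/\ell\lesssim\mathcal M\lesssim\ell R$, where
\[
R=\min\left\{\sqrt A,\quad d^{\kappa}\Rs+\frac{\sqrt d\,s}{T^{\alpha}},\quad
s\cdot\min\Bigl\{T,\Bigl(\frac{s^2T}{A}\Bigr)^{\frac1{2\alpha}}\Bigr\}^{-\frac{(3p-4)_+}{4p}}\right\}.
\]
\end{theorem}

For fixed $\Delta,L,\norm{\bsigma}_1,B$ and large $T$, the formula becomes
\[
R\asymp\begin{cases}
d^{\frac{2-p}{6p-4}}\;T^{-\frac{p-1}{3p-2}}, & d\le T^{\alpha},\\[2pt]
\sqrt d\;T^{-\frac{p-1}{p}}, & T^\alpha\le d\le T^{\min\{1/2,\,2\alpha\}},\\[2pt]
T^{-\frac{(3p-4)_+}{4p}}, & d\ge T^{\min\{1/2,\,2\alpha\}},
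\end{cases}
\]
with constants depending on the fixed quantities. The counterexample of \citet{kimfan} sits at the first transition, where $d\asymp T^\alpha$ and $d^\kappa\Rs\asymp T^{-(p-1)/(2p)}$. Their bound covers all predictable schedules. Hence no schedule can replace $\kappa$ by a smaller exponent throughout the range $d\lesssim T^\alpha$.

The formula comes from one trade-off. For a memory length $K\ge1$, define
\begin{gather*}
\mu_K=sK^{-\alpha},\qquad V_K=\sqrt K\mu_K,\qquad M_K=K\mu_K,\\
F(K)=\mu_K\min\{d,\sqrt K\}^{1/2},\qquad H(K)=(AV_K^2/T)^{1/4}.
\end{gather*}
An outlier that occurs once in $K$ steps can have size of order $M_K$. It contributes $\mu_K$ to the mean gradient and $V_K$ to the denominator. The term $F(K)$ is the cost of the bias from suppressing rarer outliers, and $H(K)$ is the cost of the enlarged denominator. Appendix~\ref{app} checks that
\begin{equation}\label{eq:R0}
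R\asymp\min\{\sqrt A,R_0\},\qquad R_0=\min_{1\le K\le T}\max\{F(K),H(K)\}.
\end{equation}

\begin{proposition}[An unweighted guarantee with unequal memories]\label{prop:upper}
Assume $A\le s^2T$ and let $K\in[1,T]$. Run \eqref{eq:adam} with
\[
\beta_2=1-1/K,\qquad 0\le\beta_1\le\beta_2^2,\qquad \eta=\sqrt{\Delta/(LT)},\qquad \eps=V_K/d .
\]
Then $\Err\le C(1+\ell K/T)\bigl(F(K)+H(K)\bigr)$, where $C$ depends only on $\beta_1$.
\end{proposition}

This tuning uses the totals of $\bL$ and $\bsigma$ but not their entries. Our $\eps$ can be about $d$ times smaller than the noise scale $\sigma_iB^{-\alpha}K^{1/2-\alpha}$ of a coordinate, which the analysis of \citet{kimfan} asks it to dominate. For fixed $d$ and $\beta_1$ and large $T$, the choice $K=(d^2s^2T/A)^{p/(3p-2)}$ gives $\Err\le C'd^\kappa\Rs$ with no logarithm.

\section{Technical Barriers}

Oracle lower bounds cannot prove Theorem~\ref{thm:main}, because sign-based methods do better on the same class. We use three obstructions specific to \eqref{eq:adam}, which together cover every choice of hyperparameters. The proofs are in Appendix~\ref{app}.

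All three use the same vectors $\bL,\bsigma$. If $d\ge2$, the first coordinate receives half of each total and the other coordinates share the rest equally. Fix $\eta,\eps\ge0$ and $\beta_1\le\beta_2$, and put
\[
n=\frac1{1-\beta_1},\quad \rho=1-\beta_2,\quad N=\min\{1/\rho,T\},\quad
\Kb=\min\Bigl\{T,\max\Bigl\{N,\Bigl(\frac{\eps}{s\sqrt\rho}\Bigr)^p\Bigr\}\Bigr\}.
\]
We call $\Kb$ the \emph{effective memory}. Increasing either $\beta_2$ or $\eps$ lets rarer outliers pass through the update almost linearly, and $\Kb$ accounts for both. A level $\Gamma$ is \emph{admissible} if $\mu_T\log(eT)\le\Gamma\le\min\{s,\sqrt A\}$.

\begin{proposition}[Momentum delays descent]\label{prop:momentum}
There is a noiseless instance, depending only on the first coordinate, with $\Err\gtrsim\sqrt{A\min\{n,T\}/T}$.
\end{proposition}

The main instance is a corrugated slope. Momentum carries the iterate over the bumps, so it sees large gradients while losing little height.

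\begin{proposition}[Short memory creates bias]\label{prop:short}
Let $T\ge\max\{n,20\}$, let $\Gamma$ be admissible, and let $c_1\in(0,1]$. If $F(\Kb)\ge c_1\Gamma$, there is a convex instance with $\Err\ge c\,\Gamma/\ell$, where $c>0$ depends only on $p$ and $c_1$.
\end{proposition}

Here one coordinate climbs and cancels the progress of all the others. This ridge geometry is due to \citet{kimfan}, and ascent caused by rare large gradients goes back to \citet{reddi}. Kim and Fan condition on seeing no outlier during the whole run. We allow about $T/(\Kb\ell)$ outliers and show that normalization suppresses them. This gives a bound at every memory length and in every dimension.

\begin{proposition}[Long memory leaves no good step size]\label{prop:long}
There is an absolute constant $c_\star\in(0,1)$ with the following property. Let $\Gamma$ be admissible, and suppose that some $K\in[1,c_\star\Kb]$ has $F(K)=\Gamma/2$ and $H(K)\ge\Gamma$. Then there is an instance, depending only on the first coordinate, with $\Err\gtrsim\Gamma$.
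\end{proposition}

Small steps fail to cross a corridor of the kind used by \citet{yuopen}. Large steps fail on a periodic ratchet: an outlier throws the iterate over a barrier and onto a long slope, where the enlarged denominator slows its descent. \citet{jin} use a related staircase to gain height from outliers when $\beta_2=1-1/T$. Our ratchet operates repeatedly and allows the momentum memory $n$ to grow with $T$.

The theorem leaves a gap of $\ell^2$ between its two bounds. Our lower bounds do not cover $\beta_1>\beta_2$ or time-varying $\eta_t,\eps_t$, including bias corrections. Our upper bound does not cover gradient-dependent curvature or noise.

\begin{thebibliography}{99}\small
\bibitem[D\'efossez et~al.(2022)]{defossez} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
\bibitem[Jin et~al.(2026)]{jin} R.~Jin, H.~Zhou, X.~Bai, and Z.~Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.
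\bibitem[Kim and Fan(2026)]{kimfan} J.~Kim and C.~Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.
\bibitem[Kingma and Ba(2015)]{kingma} D.~Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem[Li et~al.(2025)]{li} H.~Li, Y.~Dong, and Z.~Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. \emph{NeurIPS}, 2025.
\bibitem[Liu(2026a)]{liuadagrad} Z.~Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.
\bibitem[Liu(2026b)]{liuadam} Z.~Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
\bibitem[Liu and Zhou(2025)]{liuzhou} Z.~Liu and Z.~Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. \emph{ICLR}, 2025.
\bibitem[Loshchilov and Hutter(2019)]{loshchilov} I.~Loshchilov and F.~Hutter. Decoupled weight decay regularization. \emph{ICLR}, 2019.
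\bibitem[Oowada and Iiduka(2026)]{oowada} K.~Oowada and H.~Iiduka. On the convergence of vanilla Adam under heavy-tailed noise and index sampling. arXiv:2611.03201, 2026.
\bibitem[Pang(2026)]{pang} Y.~Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.
\bibitem[Reddi et~al.(2018)]{reddi} S.~Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem[von Bahr and Esseen(1965)]{vbe} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.
\bibitem[Wang et~al.(2023)]{wang} B.~Wang, J.~Fu, H.~Zhang, N.~Zheng, and W.~Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. \emph{NeurIPS}, 2023.
\bibitem[Yu et~al.(2026a)]{yuopen} D.~Yu, H.~Tao, Y.~Wan, L.~Luo, and L.~Zhang. Open problem: Is AdamW effective under heavy-tailed noise? arXiv:2606.23676, 2026.
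\bibitem[Yu et~al.(2026b)]{yusign} D.~Yu, H.~Tao, Y.~Wan, L.~Luo, and L.~Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425, 2026.
\end{thebibliography}

\appendix
\section{Derivations of the Upper and Lower Bounds}\label{app}

Throughout, $h_t=\nabla f(x_t)$, $\xi_t=g_t-h_t$ and $s_i=\sigma_iB^{-\alpha}$. We omit the coordinate index from scalar computations.

\paragraph{Proof of Proposition~\ref{prop:upper}.}
In this proof constants depend only on $\beta_1$. Write $\beta=\beta_2$, $\rho=1/K$, $V=V_K$, $F=F(K)$, $H=H(K)$, $b_i=s_iK^{-\alpha}$ and $\psi_t=|g_t|/w_t\le\sqrt K$. Independent centered variables satisfy $\E|\sum X_b|^p\le2\sum\E|X_b|^p$ \citep{vbe}, so $\E[|\xi_{t,i}|^p\mid\F_{t-1}]\le2s_i^p$.

We have $w_{k+j}\ge\beta^{j/2}w_k$ and $\beta_1^j\beta^{-j}\le\beta_1^{j/2}$. If $\beta=0$, only the lag $j=0$ occurs. It follows that $|u_t|\le\sum_{j<t}\beta_1^{j/2}\psi_{t-j}$. Thus the iterates are bounded, the expectations below are finite, and
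\begin{equation}\label{eq:upsi}
\sum_t\norm{u_t}_D^2\lesssim\sum_t\norm{\psi_t}_D^2 .
\end{equation}
With $\bar v_t=v_t+\eps^2$, we have $\rho\psi_t^2\le1-\beta\bar v_{t-1}/\bar v_t\le\rho+\beta\log(\bar v_t/\bar v_{t-1})$. Summing gives
\begin{equation}\label{eq:Lambda}
\sum_t\E\psi_{t,i}^2\le2T\Lambda,\qquad
\Lambda:=1+\frac KT\max_i\E\log\bigl(1+\sqrt{v_{T,i}}/\eps\bigr).
\end{equation}

\emph{Alignment.} As in \citet{defossez}, we expand the momentum and use a predictable denominator for each lag. Ours is
\[
y_{k,j}=\bigl(\beta^{j+1}v_{k-1}+(1-\beta^{j+1})h_k^2\bigr)^{1/2}+\eps+b_i .
\]
It is $\F_{k-1}$-measurable and at least $\sqrt\rho\,|h_k|$. The Euclidean triangle inequality gives
\[
|w_{k+j}-y_{k,j}|\le b_i+\sqrt\rho\sum_{l=k}^{k+j}\bigl(|\xi_l|+|h_l-h_k|\bigr).
\]
Therefore
\[
\frac{h_{k+j}g_k}{w_{k+j}}\ge\frac{h_kg_k}{y_{k,j}}
-\beta^{-j/2}\frac{|h_k|}{y_{k,j}}\,\psi_k\Bigl(b_i+\sqrt\rho\sum_{l=k}^{k+j}|\xi_l|\Bigr)
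-2\beta^{-j/2}\psi_k\sum_{l=k}^{k+j}|h_l-h_k| .
\]
Let $\pi_k=\E[\psi_k^2\mid\F_{k-1}]$. Since $\sqrt\rho\,\psi_k\le1$ and $1/\alpha\ge2$, H\"older's inequality yields, for $l\ge k$,
\[
\E[\sqrt\rho\,\psi_k|\xi_l|\mid\F_{k-1}]\le2s_i(\rho\pi_k)^\alpha\le2b_i\sqrt{1+\pi_k}.
\]
By Young's inequality, the first two terms on the right of the previous bound have conditional expectation at least
\[
\frac{h_k^2}{2y_{k,j}}-C\beta^{-j}(j+1)^2(1+\pi_k)\frac{b_i^2}{\eps+b_i}.
\]
Moreover $\sum_ib_i^2/(\eps+b_i)\le\min\{\mu_K,\mu_K^2/\eps\}=F^2/V$. For the third term, \eqref{eq:gc} gives
\[
\sum_i\psi_{k,i}|h_{l,i}-h_{k,i}|\le\eta\norm{\psi_k}_D\sum_{k\le r<l}\norm{u_r}_D .
\]
Multiply by $(1-\beta_1)\beta_1^j$ and sum over $i$ and $k+j\le T$. Among the positive terms, keep only those with $j=0$. Using \eqref{eq:upsi} and \eqref{eq:Lambda}, we obtain
\[
\frac1T\sum_t\E\ip{h_t}{u_t}\ge\frac{1-\beta_1}2Q-C\Lambda\Bigl(\eta L+\frac{F^2}V\Bigr),
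\qquad Q:=\frac1T\sum_{t,i}\E\frac{h_{t,i}^2}{y_{t,0,i}} .
\]
Condition \eqref{eq:gc} implies $f(x_{t+1})\le f(x_t)-\eta\ip{h_t}{u_t}+\frac12\eta^2\norm{u_t}_D^2$. Since $\Delta/(\eta T)=\eta L=H^2/V$, summing this inequality shows that
\begin{equation}\label{eq:Q}
Q\lesssim\Lambda(F^2+H^2)/V .
\end{equation}

\emph{Removing the weights.} This step follows \citet{wang} and \citet{kimfan}. Put
\[
Z_t^2=\rho\sum_{k\le t}\beta^{t-k}\xi_k^2,\qquad
Y_t^2=\rho\sum_{k\le t}\beta^{t-k}h_k^2+Z_t^2+(\eps+b_i)^2 .
\]
Both $y_{t,0}$ and $\sqrt{v_t}$ are at most $2Y_t$, and $Y_t\ge\beta^{(t-k)/2}Y_k$. Dividing the definition of $Y_t^2$ by $Y_t$ gives
\[
Y_t\le2\rho\sum_{k\le t}\beta^{(t-k)/2}\frac{h_k^2}{y_{k,0}}+Z_t+\eps+b_i .
\]
Subadditivity of $z^{p/2}$ gives $\E Z_t\le(\E Z_t^p)^{1/p}\le4s_iK^{1/2-\alpha}$. Hence
\[
\frac1T\sum_{t,i}\E y_{t,0,i}\lesssim Q+V,\qquad \E\sqrt{v_{T,i}}\lesssim\frac TKQ+V .
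\]
Let $\Lambda_0=1+\ell K/T$. The second bound and Jensen's inequality give $\Lambda\lesssim\Lambda_0+\log(1+Q/V)$. Also $F\le V$, and $H\le V$ because $A\le s^2T$. So \eqref{eq:Q} gives $Q/V\lesssim\Lambda_0+\log(1+Q/V)$. This forces $Q/V\lesssim\Lambda_0$, and then $\Lambda\lesssim\Lambda_0$. By Cauchy--Schwarz and \eqref{eq:Q},
\[
\Err^2\lesssim Q(Q+V)\lesssim\Lambda_0^2(F^2+H^2).\tag*{\qed}
\]

\paragraph{Tools for the lower bounds.}
Our choice of $\bL,\bsigma$ has $L_1\ge L/2$ and $s_1\ge s/2$, while $L_i\ge L/(2d)$ and $s_i\ge s/(2d)$ for all $i$. Put $\omega=\rho N$. For $t\le T$, we have $\omega t/(2T)\le1-\beta_2^t\le\omega$. The definition of $\Kb$ gives
\begin{equation}\label{eq:Kbar}
\begin{aligned}
\Kb>N&\ \Longrightarrow\ \omega=1\ \text{ and }\ \eps\ge\sqrt\rho M_{\Kb}\ge V_{\Kb}\ge V_N,\\
\Kb<T&\ \Longrightarrow\ \omega=1\ \text{ and }\ \eps\le\sqrt\rho M_{\Kb}.
\end{aligned}
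\end{equation}

\emph{Spikes.} Take a deterministic $q\in(0,1/2]$ and a predictable real $M$. The $(q,M)$ oracle adds $M(BI^b-q)$ to one coordinate of sample $b$. The $I^b$ are Bernoulli$(q/B)$ and independent across samples, times and coordinates. The batch noise is $M(J-q)$, where $J=\sum_bI^b$ satisfies
\[
\E J=q,\qquad\operatorname{Var}J\le q,\qquad 1-q\le\Pr(J=0)\le e^{-q},\qquad\Pr(J=1)\ge q/2 .
\]
We call the event $J\ge1$ a spike. The $p$th noise moment of a sample is at most $2q|M|^pB^{p-1}$. Thus \eqref{eq:ht} holds in coordinate $i$ whenever $|M|\le s_iq^{-1/p}/2$.

\emph{Ridges.} Let $\phi'$ vanish on $(-\infty,-\Delta]$, equal $1$ on $[-\Delta/2,\infty)$, and be affine in between. The ridge with slope $a$ is $f(x)=\phi(\ip ax)$, started at $x_1=0$. It is convex and has gap at most $\Delta$. It satisfies \eqref{eq:gc} when $\norm a_{D^{-1}}^2\le\Delta/2$. This holds if $0\le a_1\le\sqrt A/4$ and $0\le a_i\le\sqrt A/(4d)$ for $i\ge2$.

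The next lemma uses spikes with probability of order $1/t$. A symmetric version of this device appears in \citet{jin}.

\begin{lemma}\label{lem:slow}
Suppose that $s_i\ge\chi s/2$ and $0\le\nabla_if\le\chi G$ everywhere, where $\chi\in(0,1]$ and $G\le s/32$. There is an oracle for coordinate $i$ such that, whatever oracles the other coordinates use,
\[
\sum_{t\le T}\E(u_{t,i})_+\lesssim\frac{\chi T\bigl(G+\mu_{\Kb}+\mu_T\log(eT)\bigr)}{\eps+\chi\sqrt\omega V_N}.
\]
\end{lemma}

\begin{proof}
If $\Kb>N$, use exact gradients. Then $u_t\le\chi G/\eps$, and \eqref{eq:Kbar} gives the claim.

Suppose $\Kb=N$ and write $t_*=\min\{t,N\}$. Use the $(q_t,-r_t)$ oracle with
\[
q_t=\min\{1/2,2/t_*\},\qquad r_t=\chi s\,t_*^{1/p}/8 .
\]
It satisfies \eqref{eq:ht}. Since $\chi G\le r_t/4$, we have $|g_t|\ge r_t/4$ whenever $J_t\ge1$ or $t_*\le4$. We claim that
\begin{equation}\label{eq:invv}
\E v_t^{-1/2}\lesssim\bigl(\chi s\sqrt\rho\,t_*^{1/p}\bigr)^{-1}.
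\end{equation}
This is immediate if $t_*\le4$. Otherwise $\rho<1/4$, so $\beta_2^{-1/2}\le e^{2\rho/3}$, and $q_k\ge1/k+\rho$ for $k\ge5$. Consider the last time in $[4,t]$ that is a spike or equals $4$. It equals $j$ with probability at most
\[
2q_j\exp\Bigl(-\sum_{j<k\le t}q_k\Bigr)\lesssim\frac1{j_*}\cdot\frac jt\,e^{-\rho(t-j)},
\]
and then $v_t\ge\rho\beta_2^{t-j}r_j^2/16$. So \eqref{eq:invv} follows from
\[
\sum_{j\le t}j_*^{-1-1/p}\,\frac jt\,e^{-\rho(t-j)/3}
\lesssim\frac1t\sum_{j\le t_*}j^{-1/p}+\mathbf 1_{\{t>N\}}\frac{N^{-1-1/p}}\rho\lesssim t_*^{-1/p},
\]
where we used that $t>N$ implies $N=1/\rho$. Since $\sqrt\rho M_N=\sqrt\omega V_N$, we get
\[
\E[1/w_t]\lesssim\frac{(N/t_*)^{1/p}}{\eps+\chi\sqrt\omega V_N}.
\]
Next, $g_k\le\chi(G+sk_*^{-\alpha})$ surely. This bound is nonincreasing in $k$, while the momentum weights are nondecreasing in $k$. Chebyshev's sum inequality therefore gives $m_t\lesssim\chi(G+st_*^{-\alpha})$. Finally,
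\[
\sum_{t\le T}(N/t_*)^{1/p}(G+st_*^{-\alpha})\lesssim TG+M_N\bigl(\log(eT)+T/N\bigr)\le T\bigl(G+\mu_T\log(eT)+\mu_N\bigr).\qedhere
\]
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:momentum}.}
Let $n'=\min\{n,T\}$. For each $G>0$ we construct a scalar $f$ with $(L/2)$-Lipschitz derivative such that
\begin{equation}\label{eq:goal}
\Err\gtrsim G,\qquad f(x_1)-\inf f\lesssim\frac{G^2T}{Ln'} .
\end{equation}
Taking $G$ to be a small multiple of $\sqrt{An'/T}$ then proves the proposition.

We prescribe gradients $g_1,\dots,g_T$ of size $O(G)$ with $m_t>0$. They determine the iterates $x_{t+1}=x_t-\gamma_tm_t$, where $\gamma_t=\eta/w_t$. We then define $f'$ on $[x_T,x_1]$ so that $f'(x_t)=g_t$. Outside this interval, $f'$ returns to zero at rate $L/2$ and stays there, which changes $f$ by $O(G^2/L)$. Put
\[
\gamma=\frac{\eta}{\eps+\sqrt\omega G},\qquad \nu^2=\frac{L\gamma}n ,
\]
and let $C_1$ be an absolute constant chosen below.

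\emph{Case $\nu\le C_1/n'$.} Take $f'=G$ on $[x_T,x_1]$. Then $m_t\le Gn'/n$ and $\gamma_t\lesssim\gamma\sqrt{T/t}$. The total decrease of $f$ is $O(\nu^2n'G^2T/L)$, which gives \eqref{eq:goal}.

\emph{Case $\nu\ge3$.} Take $g_t=G$. Every step has length at least $\gamma G/n\ge8G/L$. Cut it into pieces with lengths in $[8G/L,16G/L]$. On each piece, let $f'$ be $G$ minus a symmetric tent of height $2G$. This derivative is $(L/2)$-Lipschitz and integrates to zero on each piece, so the gap is $O(G^2/L)$.

\emph{Case $C_1/n'<\nu<3$.} Let $\theta=c_2\nu\le1$ for a small absolute $c_2$, and choose $C_1=200/c_2$. Then $\theta n'\ge200$. Define
\[
z_t=\sum_{j=0}^{t-1}\beta_1^j,\qquad \varphi_t=2+\cos\theta t,\qquad
\delta_t=\varphi_t-\varphi_{t-1},\qquad b=\frac G{\theta n'},\qquad r_t=b(1+\theta z_t).
\]
The sequence $z_t$ is concave, and $\frac12\min\{t,n\}\le z_t\le\min\{t,n\}$. We prescribe
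\[
g_t=b(\varphi_{t-1}+z_t\delta_t),\qquad\text{which gives}\qquad m_t=bz_t\varphi_t/n>0,
\]
as one checks from $\beta_1z_{t-1}=z_t-1$. Since $|g_t|\le3r_t\le6G$, we have $\gamma_t\ge\gamma/6$. Also $|\delta_t|\le\theta\min\{1,\theta t\}\le2\theta^2z_t$ and $|\delta_{t+1}-\delta_t|\le\theta^2$. Hence, for a numerical constant $C$,
\[
|g_{t+1}-g_t|\le Cb\theta^2z_t\le Cc_2^2L\gamma m_t\le6Cc_2^2L\,|x_{t+1}-x_t| .
\]
Fix $c_2$ so that $6Cc_2^2\le1/2$, and let $f'$ interpolate the $g_t$ linearly.

We next show that
\begin{equation}\label{eq:vlow}
v_t\gtrsim\min\{1,\rho t\}\,r_t^2 .
\end{equation}
Recall that $n\le1/\rho$. If $\theta t\le100$, then $\rho t\le1/2$ and $r_t\lesssim b$. Moreover $g_k\ge b$ for all $k\le\min\{t,1/\theta\}$, which gives \eqref{eq:vlow}. If $\theta t>100$, consider the indices $k$ with $0\le t-k<\frac12\min\{t,1/\rho\}$. This window has length at least $50/\theta$. Since $|\delta_k|=2\sin(\theta/2)|\sin(\theta(k-\frac12))|$, a fixed fraction of its indices have $|\delta_k|\ge\theta/4$. At these indices $|g_k|\ge b(\theta z_t/8-3)\gtrsim r_t$, because $z_k\ge z_t/2$ and $\theta z_t\ge50$. Also $\beta_2^{t-k}\ge1/2$, so \eqref{eq:vlow} follows. The same count on $(T/2,T]$ gives $\Err\gtrsim r_T\gtrsim G$.

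It remains to bound the gap. By \eqref{eq:vlow} and $r_t\ge Gz_t/n'$, we have $\gamma_t\lesssim\gamma\sqrt{T/t}\;n'/z_t$. Thus
\[
E_t:=\frac{\gamma_tb^2z_t^2}n\lesssim\frac{G^2}{Ln'}\,z_t\sqrt{T/t}.
\]
Put $e_0=0$ and $e_t=n\gamma_tm_tm_{t+1}\lesssim E_t$. From $g_t=nm_t-(n-1)m_{t-1}$ we get the identity
\[
2\bigl(f(x_t)-f(x_{t+1})\bigr)=\gamma_tm_t(g_t+g_{t+1})
=\gamma_tm_t^2+e_t-\beta_1\frac{w_{t-1}}{w_t}e_{t-1}.
\]
By \eqref{eq:vlow}, $w_{t-1}/w_t\ge\min\{1,v_{t-1}/v_t\}\ge1-\rho g_t^2/v_t\ge1-C/z_t$. In addition, $1-\beta_1\le1/z_t$ and $\gamma_tm_t^2\lesssim E_t/z_t$. Summing the identity gives, for every $k<T$,
\[
f(x_1)-f(x_{k+1})\lesssim E_k+\sum_{t\le k}\frac{E_t}{z_t}\lesssim\frac{G^2T}{Ln'} .
\]
Within step $t$, the function varies by at most $3\gamma_tm_tr_{t+1}\lesssim E_t$. This proves \eqref{eq:goal}.\qed

\paragraph{Proof of Proposition~\ref{prop:short}.}
Let $\delta>0$ be a small absolute constant, write $\bar F=F(\Kb)$, and set
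\[
q=\frac\delta{\Kb\ell},\qquad \bar a=\frac{sq^\alpha}8,\qquad
W=\eps+\frac{\sqrt\omega V_N}d,\qquad b=\min\Bigl\{\bar a,\frac W{\sqrt\omega}\Bigr\}.
\]
Use the ridge with $a_1=\min\{\bar a,\sqrt A/4\}$ and $a_i=G/d$ for $i\ge2$. Here $G=c'\Gamma/\ell$, and $c'$ is chosen last. By \eqref{eq:Kbar}, $W/\sqrt\omega\ge V_{\Kb}/d$. Since $\bar a\gtrsim\mu_{\Kb}/\sqrt\ell$, it follows that $db\gtrsim\bar F^2/(\mu_{\Kb}\sqrt\ell)$. Together with $\bar F\ge\mu_{\Kb}$, this gives
\begin{equation}\label{eq:ab}
d\,a_1b\gtrsim\bar F\min\{\bar F,\sqrt A\}/\ell\ge c_1\bar F\,\Gamma/\ell .
\end{equation}

\emph{The first coordinate climbs.} Give it the $(q,r_t)$ oracle with $r_t=(h_{t,1}+b)/q$. Since $2b\le r_t\le2\bar a/q$, this oracle satisfies \eqref{eq:ht}. It returns $g_t=-b+r_tJ_t$, so
\[
-u_t=\frac{(1-\beta_1^t)b}{w_t}-U_t,\qquad
U_t=\frac1{nw_t}\sum_{k\le t}\beta_1^{t-k}r_kJ_k\ge0 .
\]
We claim that, for an absolute $c_0>0$, with probability at least $3/4$,
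\begin{equation}\label{eq:climb}
\sum_{T/4\le t\le T/2}\frac{(1-\beta_1^t)b}{w_t}-\sum_{t\le T}U_t\ge\frac{c_0Tb}W .
\end{equation}
The first sum has at least $T/5$ terms, and $1-\beta_1^t\ge1/8$ in each because $n\le T$. If $\Kb=T$, then with probability at least $1-\delta$ there is no spike. In that event $U_t=0$ and $w_t\le\eps+b\sqrt\omega\le2W$, which gives \eqref{eq:climb}.

Suppose $\Kb<T$, so that $\omega=1$ and $\rho=1/N$. Then
\[
w_t\le2W+\sqrt\rho\sum_{k\le t}\beta_2^{(t-k)/2}r_kJ_k .
\]
A spike with lag $t-k<2N\log d$ occurs with probability at most $2N\ell q\le2\delta$. The remaining lags contribute at most $4\sqrt N\bar a/d\le V_N/d\le W$ in expectation. Hence $\Pr(w_t>102W)\le1/50$ for small $\delta$. By Markov's inequality, with probability at least $24/25$, at least half of the times in $[T/4,T/2]$ have $w_t\le102W$. The first sum in \eqref{eq:climb} is then at least $2c_0Tb/W$, with $c_0$ independent of $\delta$.

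For the second sum, a spike at time $k$ has $r_kJ_k\le2|g_k|$, and $\beta_2^{(t-k)/2}|g_k|\le\sqrt Nw_t$. Since $\beta_1\le\sqrt{\beta_1\beta_2}$, we obtain $\E U_t\le4q\sqrt N$. By \eqref{eq:Kbar}, $\sqrt NW\le2M_{\Kb}$, so
\[
q\sqrt N\,\frac Wb\le\max\Bigl\{q\sqrt N,\frac{2qM_{\Kb}}{\bar a}\Bigr\}\le16\delta^{1/p}\le16\sqrt\delta .
\]
For small $\delta$, Markov's inequality bounds the second sum by $c_0Tb/W$ with probability at least $9/10$. This proves the claim.

\emph{The other coordinates descend slowly.} Apply Lemma~\ref{lem:slow} with $\chi=1/d$ to each of them. Since $G+\mu_{\Kb}+\mu_T\log(eT)\lesssim\bar F/c_1$,
\[
\E\sum_{i\ge2}a_i\sum_{t\le T}(u_{t,i})_+\lesssim\frac{TG\bar F}{c_1dW}.
\]
By \eqref{eq:ab}, a small $c'=c'(p,c_1)$ makes this expectation at most $c_0Ta_1b/(4W)$. Combine Markov's inequality with \eqref{eq:climb}. With probability at least $1/2$, we have $\ip a{x_t}\ge0$, and hence $\nabla f(x_t)=a$, for all $T/2<t\le T$. Thus $\Err\ge\norm a_1/4$. For $d\ge2$, we have $\norm a_1\ge G/2$. For $d=1$, we have $\bar F=\mu_{\Kb}$, so $a_1\gtrsim c_1\Gamma$.\qed

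\paragraph{Proof of Proposition~\ref{prop:long}.}
Write $\mu=\mu_K$, $V=V_K$ and $\tau=V^2/\Gamma^2$. The hypotheses give
\begin{equation}\label{eq:tau}
2\mu\le\Gamma\le2\mu K^{1/4},\qquad \tau\le K/4,\qquad \Gamma^2\le A\tau/T .
\end{equation}
If $n>c_\star\tau$, Proposition~\ref{prop:momentum} already gives $\Err\gtrsim\Gamma$. Assume $n\le c_\star\tau$. Then $\tau$, $K$ and $T$ are all at least $1/c_\star$.

\emph{Small steps.} Suppose $\eta\le(\eps+\sqrt\omega V_N)/(L\tau)$. Use the ridge with slope $(G,0,\dots,0)$, where $G=c\Gamma$. Lemma~\ref{lem:slow} with $\chi=1$ and \eqref{eq:tau} give
\[
\E\Bigl[G\eta\sum_t(u_{t,1})_+\Bigr]\lesssim\frac{G\Gamma T}{L\tau}\le c\Delta .
\]
For small $c$, the iterates remain in the affine region with probability at least $1/2$. Hence $\Err\ge G/2$.

\emph{Large steps: the instance.} Otherwise, put
\[
W=\eps+\sqrt\omega V,\qquad \gamma=\eta/W,\qquad q=1/K,\qquad M=M_K/4 .
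\]
We have $W\le2(\eps+\sqrt\omega V_N)$ and $\rho M^2\le W^2$. These follow from $K\le N$ if $\Kb=N$, and from \eqref{eq:Kbar} if $\Kb>N$. In particular, $\gamma\ge1/(2L\tau)$. Use the $(q,-M)$ oracle, so that $g_t=f'(x_t)+qM-MJ_t$.

The objective depends on absolute constants, fixed in this order: $c_w\le1/4$ and $C_w\ge1$, then a small $\delta$, then small $\delta'$ and $c_\star$. Set
\[
a=\frac{\gamma M}{4C_w},\qquad Z=\frac{\delta M}\tau,\qquad G=\delta'\Gamma,\qquad
P=\frac{aZ}{2G}=\frac{\delta\gamma K\Gamma}{128C_w\delta'} .
\]
Since $M\le K\Gamma$, a small $\delta'$ ensures
\begin{equation}\label{eq:period}
P>a+\frac\gamma{c_w}(11M+GK).
\end{equation}
Let $f'$ have period $P$. On $[0,a]$ it is $-G$ plus a symmetric tent of height $Z$. On $[a,P)$, which we call the \emph{slope}, it is $-G$. Its mean is zero, so $f$ is periodic, and we start at a global minimizer. Its Lipschitz constant is $2Z/a\le16C_w\delta L\le L/2$. We may assume $\Err\le G/100$, since otherwise we are done.

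\emph{Many times are ready for a jump.} Call $j\in[T/4,T/2]$ \emph{ready} if
\[
\text{(i) }x_j\bmod P\in[0,a),\qquad
\text{(ii) }\sum_{k<j}\beta_1^{j-k}J_k\le10,\qquad
\text{(iii) }2c_wW\le w_{j-1}\le20W .
\]
This event belongs to $\F_{j-1}$. There are at least $T/5$ candidate times, and we bound the failure probabilities on average over them.

Condition (i) fails with average probability at most $1/20$, because $\Err\le G/100$. Condition (ii) fails with probability at most $n/(10K)\le1/10$. For the upper bound in (iii), \eqref{eq:tau} gives
\[
\frac1T\sum_t\E g_t^2\le(G+Z)\Err+qM^2\le\Gamma^2+\frac{\Gamma^3}{4\mu}+\frac{V^2}{16}\le7V^2 .
\]
Thus $\sum_t\E v_t\le7\omega TV^2$, and this upper bound fails with average probability at most $1/10$.

If $\Kb>N$, the lower bound in (iii) always holds, since $\eps\ge W/2$. If $\Kb=N$, consider the $\lfloor N/8\rfloor$ times just before $j$. The number of spikes among them is binomial, with mean at least $N/(32K)\ge1/(32c_\star)$. By Chebyshev's inequality, it is at least $N/(64K)$ with probability at least $9/10$. Each such spike has $|g_k|\ge M/2$ and $\beta_2^{j-1-k}\ge7/8$. Then $v_{j-1}\gtrsim\rho NM^2/K\asymp\omega V^2$, which gives the lower bound with a numerical $c_w$. In total, the expected number of ready times is at least $T/10$.

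\emph{A jump leads to a long stay on the slope.} Call $j$ \emph{successful} if it is ready, $J_j=1$, and no spike occurs in $(j,j+\delta K]$. A ready time is successful with conditional probability at least $1/(4K)$. Put $\bar n=\lceil n\rceil\le\delta K/2$. For a successful $j$,
\[
w_t\ge c_wW\quad(j\le t\le j+\delta K),\qquad w_t\le C_wW\quad(j\le t<j+\bar n).
\]
The first bound follows from $\eps\ge W/2$ if $\Kb>N$, and from (iii) and $\rho K\le c_\star$ if $\Kb=N$. The second follows from
\[
v_t\le v_{j-1}+C\rho\bigl(M^2+n(G+Z+qM)^2\bigr)\le C'W^2,
\]
because $nG^2\le V^2\le M^2$, $nZ^2\le M^2$ and $nq^2\le1$. The numerical constants $c_w$ and $C_w$ obtained here do not depend on $a$, $\delta$ or $\delta'$, so the order of choices above is legitimate.

We show by induction that $x_t$ is on the slope for $j+\bar n\le t\le j+\delta K$. We have
\[
x_t-x_j=\sum_{l=j}^{t-1}\frac\eta{nw_l}\sum_{k\le l}\beta_1^{l-k}\bigl(MJ_k-f'(x_k)-qM\bigr).
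\]
During its first $\bar n$ steps, the spike at $j$ contributes at least $\gamma M/(2C_w)=2a$. All other spike terms are nonnegative. By the induction hypothesis, $f'(x_k)>0$ is possible only for $k<j+\bar n$, and these indices have total momentum weight at most $\bar n+n\le3n$. The negative terms therefore have total size at most
\[
\frac\gamma{c_w}(3nZ+\delta M)\le\frac{4\delta\gamma M}{c_w}\le a,
\]
provided $\delta\le c_w/(16C_w)$. So $x_t-x_j\ge a$. In the other direction, (ii) and $f'\ge-G$ give $x_t-x_j\le(\gamma/c_w)(11M+GK)$, which is less than $P-a$ by \eqref{eq:period}. With (i), this places $x_t$ on the slope and completes the induction.

The windows of distinct successful times are disjoint and lie in $[1,T]$. Each contains at least $\delta K/2$ times on the slope. Hence
\[
\Err\ge\frac GT\cdot\frac T{10}\cdot\frac1{4K}\cdot\frac{\delta K}2\gtrsim\Gamma .\tag*{\qed}
\]

\paragraph{Proof of \eqref{eq:R0}.}
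Put $X=s\sqrt{T/A}\ge1$. Then $H(K)^2=s^2K^{1/2-\alpha}/X$ is nondecreasing, and $\Rs=sX^{-2\alpha/(1+2\alpha)}$. Write $F=\min\{F_1,F_2\}$, where $F_1(K)=\sqrt d\,\mu_K$ and $F_2(K)=K^{1/4}\mu_K$.

The decreasing function $F_1$ meets $H$ at $K=(dX)^{2/(1+2\alpha)}\ge1$, where both equal $d^\kappa\Rs$. Therefore
\[
\min_{1\le K\le T}\max\{F_1,H\}=\max\{d^\kappa\Rs,\sqrt d\,\mu_T\}.
\]
If $p\le4/3$, then $F_2$ is nondecreasing and $\min_K\max\{F_2,H\}=s$. If $p>4/3$, then $F_2$ decreases and meets $H$ at $K=X^{1/\alpha}$, so this minimum is $F_2(\min\{T,X^{1/\alpha}\})$. Since $\alpha-1/4=(3p-4)/(4p)$, we obtain \eqref{eq:R0}.

Taking $K=1$ shows that $R_0\le s$. Since $F(K)\ge\mu_K$, the computation for $F_1$ with $d=1$ shows that $R_0\ge\Rs$.\qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
For the upper bound, Proposition~\ref{prop:upper} with $\beta_1=0$ and the best $K$ gives $\Err\lesssim\ell R_0$. The choice $\eta=0$ gives $\Err=\norm{\nabla f(x_1)}_1\le\sqrt{2A}$. Now use \eqref{eq:R0}.

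For the lower bound, fix any hyperparameters and let $\Gamma=\min\{\sqrt A,R_0\}$. Since $\Rs=\mu_T(A/\mu_T^2)^{\alpha/(1+2\alpha)}$, condition \eqref{eq:regime} gives $\mu_T\log(eT)\le\Rs\le\sqrt A$. Together with $\Rs\le R_0\le s$, this shows that $\Gamma$ is admissible.

If $T<\max\{n,20\}$, Proposition~\ref{prop:momentum} gives $\Err\gtrsim\sqrt A\ge\Gamma$. Otherwise, put $c_1=c_\star^\alpha/2$. If $F(\Kb)\ge c_1\Gamma$, Proposition~\ref{prop:short} gives $\Err\gtrsim\Gamma/\ell$.

In the remaining case $F(\Kb)<c_1\Gamma<\Gamma/2<s=F(1)$, so some $K\in[1,\Kb]$ has $F(K)=\Gamma/2$. The definition of $R_0$ forces $H(K)\ge\Gamma$. Since $K^\alpha F(K)$ is nondecreasing,
\[
(K/\Kb)^\alpha\le F(\Kb)/F(K)<c_\star^\alpha .
\]
Proposition~\ref{prop:long} applies and gives $\Err\gtrsim\Gamma$. In every case, some instance has $\Err\gtrsim R/\ell$.\qed

\end{document}
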